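# Minimax BayesSum: Sample Complexity in Discrete Spaces to Within Three Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many function evaluations BayesSum, the version of Bayesian quadrature for discrete domains, needs to reach a given accuracy. The existing guarantee holds for any bounded kernel and bounds the error by the probability of the unobserved states. Under a weaker assumption, we give an explicit formula for the number of evaluations needed in the worst case over kernels. The formula is correct to within three evaluations, for every discrete distribution and every tolerance. The upper bound uses a weighted form of volume sampling and improves on the counts obtainable from optimal unbiased sampling by an amount that can be arbitrarily large. The lower bound holds for all deterministic methods, including adaptive and nonlinear ones. For power-law distributions we obtain the sharp constant and the second-order term of the minimax error.

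## 1 Introduction

Let $\mathbb P$ be a distribution with mass function $p$ on a finite or countably infinite set $\mathcal X$. We study how many evaluations of a function $f:\mathcal X\to\mathbb R$ are needed to approximate
$$I=\sum_{x\in\mathcal X}f(x)p(x).$$

Such sums occur, for example, as normalising constants of models for counts and sequences. To estimate them, Kang et al. (2025) introduced *BayesSum*. It gives $f$ a Gaussian process prior with kernel $k$, observes $f$ on a finite set $S$, and returns the posterior mean $\hat I$. Their Theorem 1 states that if $k\le C^2$ and $f$ lies in the reproducing kernel Hilbert space (RKHS) $\mathcal H_k$, then
$$|I-\hat I|\le C\|f\|_{\mathcal H_k}\Big(1-\sum_{x\in S}p(x)\Big).\tag{1}$$

This bound can greatly overstate the cost of the method. For $p(i)\propto i^{-\alpha}$ and $N$ samples it gives at best the rate $N^{1-\alpha}$, which is slower than Monte Carlo when $\alpha<3/2$. For a uniform distribution it is small only after nearly every state has been observed.

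In this paper we find the cost when the samples are chosen well. Fix an envelope $\kappa:\mathcal X\to[0,\infty)$, put $a_x=p(x)\kappa(x)$, and assume throughout that $0<\sum_xa_x<\infty$. Let $\mathcal K$ be the set of positive semi-definite kernels with $k(x,x)\le\kappa(x)^2$ for all $x$. The hypothesis of (1) is the case $\kappa\equiv C$. Other envelopes admit unbounded kernels, such as the Brownian motion kernel in the experiments of Kang et al.

Given $\varepsilon>0$, let $\theta$ solve
$$\sum_xa_x(\theta-a_x)_+=\varepsilon^2.\tag{2}$$
The left side is continuous, starts at zero, and increases strictly to infinity once it is positive, so $\theta$ exists and is unique. Put $\pi_x=\min\{1,a_x/\theta\}$ and
$$\nu(\varepsilon)=\sum_x\pi_x-2\sqrt{1+\sum_x\pi_x(1-\pi_x)^3}+2.\tag{3}$$
Our results are as follows.

1. *Sample complexity.* The smallest number of evaluations that achieves $|I-\hat I|\le\varepsilon\|f\|_{\mathcal H_k}$ for every $k\in\mathcal K$, with samples chosen for that kernel, differs from $\nu(\varepsilon)$ by at most $3$ (Theorem 1).
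2. *Error at a fixed budget.* A bound that contains (1) as a special case gives the minimax error to within a factor of $4$, for every $N$ and every $\mathbb P$. Active BayesSum attains this bound after a suitable initialisation (Theorem 2).
3. *Power laws.* When $a_i\propto i^{-\alpha}$, the minimax error is of order $N^{1/2-\alpha}$. We find its exact constant and its second-order term (Corollary 1).

## 2 Background and Related Work

Parts of our upper bounds are implied by work in approximation theory and survey sampling, which we describe first. We then discuss related results on Bayesian quadrature and fix notation. Let $a_{(1)}\ge a_{(2)}\ge\cdots$ be the ordered values of $a_x$, padded with zeros if necessary, and let $T_m=\sum_{i>m}a_{(i)}$.

### 2.1 Existing methods

**Sum-and-sample:** One can sum the $m$ largest terms exactly and treat the others by Maurey's sampling argument (Pisier, 1981) or by a greedy algorithm. The error is then at most of order $T_m/\sqrt{N-m}$. DeVore and Temlyakov (1996) used this splitting for $N$-term approximation, and it also appears in gradient estimation (see Kool et al., 2020). It already yields the exponent $1/2-\alpha$ for power laws, with a suboptimal constant.

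**Unequal probability sampling:** Include each $x$ independently with probability $\pi_x$ and give it the weight $p(x)/\pi_x$ (Horvitz and Thompson, 1952). This uses $n=\sum_x\pi_x$ samples on average, and its mean squared worst-case error is at most $\varepsilon^2$ by (2). Priority sampling has a fixed size and uncorrelated weights (Duffield et al., 2007), and it achieves the same bound with $\lceil n\rceil+1$ samples (Szegedy, 2006). This is the strongest earlier result for our problem that we know of, and it accounts for the first term of (3).

**Minimax survey sampling:** Extending Gabler (1990), Aronow and Lopatto (2026) proved that the independent design above is minimax among *unbiased* strategies for outcomes $|f|\le\kappa$ on a finite population. Their lower bound does not apply to BayesSum, which is biased and uses the kernel. For equal weights and bounds, Hodges and Lehmann (1982) showed that a small bias lowers the minimax risk, and the second term of (3) reflects the same phenomenon. Approximate and asymptotic minimax results for other survey models are due to Cheng and Li (1983) and Stenger (1989).

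To our knowledge, Theorem 1 gives the first lower bound that matches even the leading term of (3) for general $\mathbb P$, and the first upper bound that contains its second term.

### 2.2 Bayesian quadrature

Mahsereci and Karvonen (2026) survey the convergence theory of Bayesian quadrature. Most guarantees depend on the smoothness of a particular kernel, measured by eigenvalues (Bach, 2017; Belhadji et al., 2020) or entropy numbers (Karvonen and Santin, 2026). Like (1), our results assume no smoothness and describe the effect of $\mathbb P$.

Our design is a form of volume sampling (Deshpande et al., 2006), whose expected quadrature error was computed by Belhadji et al. (2020). The version with random size is a determinantal point process, and its connection with ridge regression is known (Dereziński et al., 2020; Fanuel et al., 2021). Dereziński et al. (2019) pass from random to fixed size using a theorem of Darroch (1964). Lemma 1 below combines these ideas. The new steps are the joint bound on error and sample size in Lemma 2, its optimisation in Lemma 3, and the matching kernel in Theorem 1.

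### 2.3 Kernels and worst-case error on discrete domains

Let $k\in\mathcal K$ and $\mathcal A=\{x:a_x>0\}$. For $x\in\mathcal A$, the feature $\phi_x=k(x,\cdot)/\kappa(x)$ has norm at most one in $\mathcal H_k$. The kernel mean embedding is the absolutely convergent series $\mu_{\mathbb P}=\sum_{x\in\mathcal A}a_x\phi_x$.

For a finite set $S$, the posterior standard deviation of BayesSum is
$$\hat\sigma_k(S)=\min_{w\in\mathbb R^S}\Big\|\mu_{\mathbb P}-\sum_{x\in S}w_xk(x,\cdot)\Big\|_{\mathcal H_k}=\sup_{\|f\|_{\mathcal H_k}\le1}|I-\hat I|,\tag{4}$$
where $\hat I=\sum_{x\in S}w_xf(x)$ uses minimising weights (Briol et al., 2019, Section 2). If the Gram matrix is singular, any minimiser may be used. The minimax error with $N$ samples is
$$R_N=\sup_{k\in\mathcal K}\ \inf_{|S|\le N}\hat\sigma_k(S).$$

## 3 Methodology

We keep the BayesSum estimator unchanged and choose its samples. For $t>0$ and $x\in\mathcal A$, write
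$$\pi_x(t)=\min\{1,a_x/t\},\qquad u_x(t)=1-\pi_x(t),\qquad s(t)=\sum_{x\in\mathcal A}\pi_x(t)u_x(t)^3,$$
and define
$$h(t)=\sum_{x\in\mathcal A}\big(1-u_x(t)^2\big)-2\sqrt{1+s(t)}+2.$$
The summand $1-u_x(t)^2$ is also known as a continuous relaxation of the $\ell_0$ penalty (Soubies et al., 2015).

Equation (2) says that $\sum_x\pi_x(\theta)u_x(\theta)=\varepsilon^2/\theta^2$. Since $1-u_x^2=\pi_x+\pi_xu_x$, we have
$$h(\theta)=\nu(\varepsilon)+\varepsilon^2/\theta^2.\tag{5}$$
The function $\nu$ is continuous by dominated convergence. It is positive because $2\sqrt{1+s}-2\le s<\sum_x\pi_x$.

### 3.1 Minimax BayesSum

**Sampling design:** Take a finite set $\mathcal A_0\subseteq\mathcal A$ with $M$ elements, a budget $2\le N<M$, and a jitter $\eta\in(0,1)$. Let $G$ be the Gram matrix of $(\phi_x)_{x\in\mathcal A_0}$ and put $K=(1-\eta)G+\eta\,\mathrm{Id}$. Then $K$ is positive definite and $K_{xx}\le1$. Define a diagonal matrix $\Delta=\Delta(t)$ and an effective dimension by
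$$\Delta_{xx}=\frac{u_x(t)}{\pi_x(t)}=\Big(\frac t{a_x}-1\Big)_+,\qquad d(t)=\operatorname{tr}\big[K(K+\Delta)^{-1}\big].$$
The function $d$ is continuous, equals $M$ for small $t$, and tends to zero as $t\to\infty$. Choose $t$ with $d(t)=N-1$, and draw an $N$-element set $S\subseteq\mathcal A_0$ with probability proportional to
$$\omega(S)=\det(K_S)\prod_{x\in\mathcal A_0\setminus S}\Delta_{xx}.\tag{6}$$
Here $K_S$ is the principal submatrix on $S$. States in $\mathcal A_0$ with $a_x\ge t$ are always selected. Among the others, the design favours states with large $a_x$ and dissimilar features.

To analyse the design, regard $a$ as a vector indexed by $\mathcal A_0$ and set
$$e(S)^2=\min_{\operatorname{supp}w\subseteq S}(a-w)^\top K(a-w),\qquad F(t)=a^\top\big[K-K(K+\Delta)^{-1}K\big]a.$$
For a Gaussian vector with covariance $K$, these are posterior variances of its inner product with $a$. The first corresponds to exact observations on $S$, and the second to observations of all coordinates with noise covariance $\Delta$.

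**Computational cost:** Each evaluation of $d(t)$ takes $O(M^3)$ operations, and the design requires no evaluations of $f$. It therefore suits expensive integrands on moderately sized domains. Section 3.2 gives a cheaper rule.

**Convergence guarantees:** Our main result shows that this design is optimal up to a bounded number of samples.

**Theorem 1.** *Let $\varepsilon>0$, and let $\theta$ and $\nu(\varepsilon)$ be given by (2) and (3).*

*(i) If the integer $N$ exceeds $\nu(\varepsilon)+2$, then for every $k\in\mathcal K$ there is a set of at most $N$ samples on which BayesSum satisfies*
$$|I-\hat I|\le\varepsilon\|f\|_{\mathcal H_k}\quad\text{for all }f\in\mathcal H_k.$$

*(ii) There is a kernel $k\in\mathcal K$ such that every finite $S\subseteq\mathcal X$ satisfies*
$$\hat\sigma_k(S)^2\ge\varepsilon^2+\theta^2\big(\nu(\varepsilon)-\tfrac52-|S|\big).$$

*Consequently, the smallest integer $N(\varepsilon)$ for which the conclusion of (i) holds satisfies*
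$$\nu(\varepsilon)-\tfrac52\le N(\varepsilon)\le\nu(\varepsilon)+3.$$

*Proof.* (i) By continuity, there is $\varepsilon_0\in(0,\varepsilon)$ with $N\ge\nu(\varepsilon_0)+2$. In particular $N\ge3$. Choose $\mathcal A_0$ and $\eta$ so that
$$\frac{\varepsilon_0}{\sqrt{1-\eta}}+\sum_{x\notin\mathcal A_0}a_x\le\varepsilon.\tag{7}$$
If $|\mathcal A_0|\le N$, take $S=\mathcal A_0$. Otherwise draw $S$ from (6). Lemmas 1, 2 and 3 in Appendix A give, respectively,
$$\mathbb E\,e(S)^2\le F(t),\qquad \frac{F(t)}{t^2}+d(t)\le h(t),\qquad h(t)\le\nu(\varepsilon_0)+1+\frac{\varepsilon_0^2}{t^2}.$$
Since $d(t)=N-1$, it follows that
$$\mathbb E\,e(S)^2\le\varepsilon_0^2+t^2\big(\nu(\varepsilon_0)+2-N\big)\le\varepsilon_0^2.$$
Some $S$ therefore has $e(S)\le\varepsilon_0$. As $G\preceq K/(1-\eta)$, the triangle inequality bounds $\hat\sigma_k(S)$ by the left side of (7). The claim follows from (4).

(ii) We construct a kernel that is diagonal plus rank one. Evaluate $\pi_x$, $u_x$ and $s$ at $\theta$, and let $\beta=(1+s)^{-1/2}\le1$. For $x\in\mathcal A$, define
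$$\tau_x=\beta\pi_xu_x\le\tfrac14,\qquad y_x=\frac2{1+\sqrt{1-2\tau_x}},\qquad v_x=u_xy_x,\qquad r_x=1-\tfrac12\beta v_x^2.$$
Then $y_x=1+\tau_xy_x^2/2$ and $1\le y_x\le4-2\sqrt2<1.172$. Hence $\beta v_x^2<2$ and $r_x>0$. We claim that
$$r_x\pi_x+v_x=1,\qquad r_x^2(1+\beta v_x^2)\le1,\qquad v_x^2\le u_x^2+\big(\beta+\tfrac12\beta^2\big)\pi_xu_x^3.\tag{8}$$

To check these, we drop the subscript. First, $r\pi+v=\pi+u(y-\tau y^2/2)=1$. Second, with $z=\beta v^2<2$,
$$(1-z/2)^2(1+z)=1-z^2(3-z)/4\le1.$$
Third, using $y-1=\tau y^2/2$ twice gives
$$y^2=1+\tfrac12\tau y^2(y+1)=1+\tau+\tfrac14\tau^2y^2(y^2+2y+2)\le1+\tau+2\tau^2,$$
where the last step uses $y<1.172$. Multiplying by $u^2$ and using $2\tau\le\beta/2$ completes the proof of (8).

For $x,x'\in\mathcal A$, let
$$k(x,x')=\kappa(x)\kappa(x')\,r_xr_{x'}\big(\mathbf 1\{x=x'\}+\beta v_xv_{x'}\big),$$
and let $k=0$ elsewhere. This kernel is positive semi-definite, and it belongs to $\mathcal K$ by (8). Let $w$ be the BayesSum weights on $S$, extended by zero, and put $D_x=(a_x-\kappa(x)w_x)/\theta$. Since $\beta z^2\ge2z-1/\beta$ for all real $z$,
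$$\frac{\hat\sigma_k(S)^2}{\theta^2}=\sum_{x\in\mathcal A}r_x^2D_x^2+\beta\Big(\sum_{x\in\mathcal A}r_xv_xD_x\Big)^2\ge\sum_{x\in\mathcal A}\big[(r_xD_x+v_x)^2-v_x^2\big]-\frac1\beta.$$
These series converge absolutely because $D$ is summable. If $x\notin S$, then $D_x\ge\pi_x$, so $r_xD_x+v_x\ge1$ by (8). Thus $(r_xD_x+v_x)^2+\mathbf 1\{x\in S\}\ge1$ for every $x\in\mathcal A$, and
$$\frac{\hat\sigma_k(S)^2}{\theta^2}+|S|\ge\sum_{x\in\mathcal A}(1-v_x^2)-\frac1\beta.\tag{9}$$
By (8), the right side is at least
$$\sum_{x\in\mathcal A}(1-u_x^2)-\beta s-\tfrac12\beta^2s-\frac1\beta\ \ge\ h(\theta)-\tfrac52,$$
where we used $\beta s\le1/\beta=\sqrt{1+s}$ and $\beta^2s\le1$. Equation (5) now gives (ii).

Finally, (i) shows that $\lfloor\nu(\varepsilon)\rfloor+3$ samples suffice, and (ii) shows that fewer than $\nu(\varepsilon)-5/2$ do not. ∎

**Remark 1 (Prescribed samples).** For a fixed set $S_0$, the kernel $\kappa(x)\kappa(x')\mathbf 1\{x,x'\notin S_0\}$ has error $\sum_{x\notin S_0}a_x$. Any uniform improvement of (1) must therefore choose or randomise the samples. If $S_0$ has already been observed, the possible posterior covariance kernels are exactly those with envelope $\kappa\mathbf 1_{\mathcal X\setminus S_0}$. Theorem 1 with this envelope gives the number of further samples needed.

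**Remark 2 (Other estimators).** Part (ii) applies to every deterministic method, even an adaptive or nonlinear one. Let $S$ be the set it queries when $f=0$, and let $g$ be the residual of the minimisation in (4). If $g\ne0$, the functions $\pm g/\|g\|_{\mathcal H_k}$ vanish on $S$ and have expectations $\pm\hat\sigma_k(S)$. The method returns the same value for both, so it errs by at least $\hat\sigma_k(S)$ on one of them.

**Remark 3 (Designs that do not use the kernel).** Suppose that $\mathcal X$ is finite, so that $\mathcal K$ is convex and compact. By (4), $k\mapsto\hat\sigma_k(S)^2$ is an infimum of linear functions, and hence concave and upper semicontinuous. The minimax theorem of Sion (1958) then gives a single distribution on sets of at most $N$ points with $\mathbb E\,\hat\sigma_k(S)^2\le R_N^2$ for all $k\in\mathcal K$. The count in Theorem 1 is therefore attainable in mean square by a design that does not depend on $k$.

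### 3.2 Active BayesSum

When the tails of $\mathbb P$ are very light, three samples can change the error by a large factor. The next theorem determines the error up to a constant with no change in the budget.

Call a *weighted draw* a state sampled from the unobserved part of $\mathcal A$ with probability proportional to $a_x$. For constant $\kappa$, this is sampling from $\mathbb P$ without replacement. Active BayesSum (Kang et al., 2025) picks from a candidate set the state with the largest information gain, or equivalently the largest reduction in $\hat\sigma_k^2$.

**Theorem 2.** *(i) Let $k\in\mathcal K$, and start from any set $S_0$ of $m\le N$ states. Form $S$ by adding $N-m$ states one at a time, stopping early if $\mathcal A$ is exhausted. Suppose that each added state is a weighted draw, or is selected by active BayesSum from a finite candidate set containing a weighted draw. Then*
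$$\big(\mathbb E\,\hat\sigma_k(S)^2\big)^{1/2}\le\frac{\sum_{x\notin S_0}a_x}{\sqrt{N-m+1}}.$$
*(ii) For every $N\ge0$,*
$$\tfrac14B_N\le R_N\le B_N,\qquad\text{where}\quad B_N=\min_{0\le m\le N}\frac{T_m}{\sqrt{N-m+1}}.$$

Taking $m=N$ and $\kappa\equiv C$ in (i) recovers (1). Part (i) adapts the greedy recursion of DeVore and Temlyakov (1996). Part (ii) shows that the resulting bound has the right order for each individual distribution.

*Proof.* (i) Let $T=\sum_{x\notin S_0}a_x$, which we may assume to be positive. At a current set $S'\supseteq S_0$, let $g$ be the residual in (4). By orthogonality,
$$\hat\sigma_k(S')^2=\langle g,\mu_{\mathbb P}\rangle=\sum_{x\in\mathcal A\setminus S'}a_x\langle g,\phi_x\rangle.$$
This is zero if $\mathcal A$ is exhausted. Otherwise a weighted draw $X$ satisfies $\mathbb E[\langle g,\phi_X\rangle\mid S']\ge\hat\sigma_k(S')^2/T$. Since $\|\phi_X\|\le1$, adding $X$ reduces the variance by at least $\langle g,\phi_X\rangle^2$, and the active choice does at least as well.

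Let $y_j$ be the expected variance after $j$ additions, divided by $T^2$. Then $y_0\le1$, and Jensen's inequality gives $y_{j+1}\le y_j-y_j^2\le y_j/(1+y_j)$. By induction, $y_j\le1/(j+1)$.

(ii) The upper bound follows from (i) by starting from the $m$ states with the largest $a_x$. For the lower bound, let $m$ attain the minimum and put $\ell=N-m+1$. We may assume that $T_m>0$.

If $m\ge1$, minimality gives $T_{m-1}\ge B_N\sqrt{\ell+1}$, and so
$$a_{(m)}\ge T_m\big(\sqrt{1+1/\ell}-1\big)\ge\frac{T_m}{4\ell}.$$
Similarly $T_{m+1}\ge B_N\sqrt{\ell-1}$, which is trivial when $m=N$. Hence
$$a_{(m+1)}\le\frac{T_m}{\ell+\sqrt{\ell(\ell-1)}}\le\frac{T_m}{2\ell-1}=:b.$$

Go through the states of rank greater than $m$ in order, closing a block as soon as its total $a$-mass reaches $b/2$. A block is either a single state or consists of states of mass below $b/2$, so its mass is at most $b$. We can therefore form $2\ell-1$ blocks. Adding the $m$ leading states as singletons gives $N+\ell$ disjoint blocks, each of mass at least $T_m/(4\ell)$.

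Let $k(x,x')=\kappa(x)\kappa(x')$ if $x$ and $x'$ share a block, and $k(x,x')=0$ otherwise. Then $k\in\mathcal K$, and $\hat\sigma_k(S)^2$ is the sum of the squared masses of the blocks that $S$ misses. If $|S|\le N$, at least $\ell$ blocks are missed. Hence $\hat\sigma_k(S)\ge\sqrt\ell\,T_m/(4\ell)=B_N/4$. ∎

## 4 Examples

We apply the results to two distributions considered by Kang et al. (2025).

**Power laws:** Theorem 1 gives a two-term expansion of the minimax error. The derivation is in Appendix B.

**Corollary 1.** *Let $\mathcal X=\{1,2,\dots\}$ and $a_i=c\,i^{-\alpha}$, with $c>0$ and $\alpha>1$. As $N\to\infty$,*
$$R_N=\frac c{\sqrt{2\alpha-1}}\Big(\frac\alpha{\alpha-1}\Big)^\alpha N^{1/2-\alpha}\left[1-\sqrt{\frac{6\alpha^2(2\alpha-1)}{(3\alpha-1)(4\alpha-1)N}}+O\Big(\frac1N\Big)\right].$$
*Moreover, for each $\delta\in(0,1)$ there is a kernel $k\in\mathcal K$, independent of $N$, such that*
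$$\liminf_{N\to\infty}\ R_N^{-2}\inf_{|S|\le N}\hat\sigma_k(S)^2\ge1-\delta.$$

Thus $R_N$ is smaller than the bound (1) by a factor of order $\sqrt N$, and it decays faster than the Monte Carlo rate for every $\alpha>1$. The simple lower bound $(\sum_{i>N}a_i^2)^{1/2}$ from a diagonal kernel misses the leading constant by the factor $(\alpha/(\alpha-1))^\alpha$, which is unbounded as $\alpha\downarrow1$.

**Uniform distributions:** On $M$ states with $\kappa\equiv1$, equation (2) gives $\theta=\varepsilon^2+1/M$. Hence
$$\nu(\varepsilon)=n-2\sqrt{1+n^4\varepsilon^6}+2,\qquad n=\frac M{1+M\varepsilon^2}.$$

The table compares the sample sizes given by the different guarantees when $\kappa\equiv1$. The power-law entries are computed from the asymptotic formulas and rounded to the nearest ten.

| Guarantee | $p(i)\propto i^{-2}$, $\varepsilon=10^{-6}$ | Uniform on $\{0,1,2\}^{15}$, $\varepsilon=10^{-2}$ |
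|---|---|---|
| Unobserved mass, (1) | 607,930 | 14,205,418 |
| Sum-and-sample, $B_N\le\varepsilon$ | 13,560 | 9,999 |
| Priority sampling | 12,540 | 9,995 |
| Minimax value, Theorem 1 | 12,430 | 9,793 to 9,798 |

The saving over priority sampling is of order $\sqrt N$ in both examples. Since $s(\theta)\le\sum_x\pi_x$, Theorem 1(ii) shows that no choice of samples can save more than $O(\sqrt N)$ evaluations uniformly over $\mathcal K$, whatever the distribution.

## 5 Conclusions

We have determined the minimax sample complexity of BayesSum to within three evaluations, and its minimax error to within a factor of four. Both results hold for every discrete distribution and every integrable envelope on the kernel.

Some questions remain. The design in Remark 3 is not explicit, and an efficient construction would be useful on large domains. A particular smooth kernel may need far fewer samples than the worst kernel in $\mathcal K$, so it would be interesting to find equally precise formulas for smaller classes. Finally, our lower bounds concern the error (4) of each realised design. They do not cover the mean squared error of a randomised method on a fixed integrand, which can be smaller.

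---

# Supplementary Material

## A Derivations for the Upper Bound in Theorem 1

We use the notation of Section 3.1 and write $Z=K+\Delta$. We also need the following form of the theorem of Darroch (1964): if $Y$ is a sum of finitely many independent Bernoulli variables and the integer $j$ satisfies $j\ge\mathbb EY$, then
$$\Pr(Y=j+1)\le\Pr(Y=j).\tag{A.1}$$

**Lemma 1.** *If $d(t)\le N-1$ and $N\le M$, then (6) defines a distribution on $N$-element sets, and $\mathbb E\,e(S)^2\le F(t)$.*

*Proof.* Let $K^{-1/2}\Delta K^{-1/2}$ have eigenvalues $\lambda_i\ge0$ and orthonormal eigenvectors $\psi_i$. Put $\gamma_i=(\psi_i^\top K^{1/2}a)^2$ and $b=Ka$. Then, for $z>0$,
$$e(S)^2=\sum_i\gamma_i-b_S^\top K_S^{-1}b_S,\qquad b^\top(zK+\Delta)^{-1}b=\sum_i\frac{\gamma_i}{z+\lambda_i}.$$

For any $M\times M$ matrix $L$, expansion in principal minors gives $\det(L+\Delta)=\sum_S\det(L_S)\prod_{x\notin S}\Delta_{xx}$, where the sum is over all subsets of $\mathcal A_0$. Taking $L=zK$ yields
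$$\sum_Sz^{|S|}\omega(S)=\det(zK+\Delta)=\det K\prod_j(z+\lambda_j).\tag{A.2}$$
Now take $L=z(K+bb^\top)$, apply the matrix determinant lemma to both sides, and subtract (A.2). This gives
$$\sum_Sz^{|S|}\omega(S)\,b_S^\top K_S^{-1}b_S=\det(zK+\Delta)\sum_i\frac{z\gamma_i}{z+\lambda_i},$$
and therefore
$$\sum_Sz^{|S|}\omega(S)\,e(S)^2=\det K\sum_i\gamma_i\lambda_i\prod_{j\ne i}(z+\lambda_j).\tag{A.3}$$

Let $\xi_i$ be independent Bernoulli variables with means $q_i=1/(1+\lambda_i)$. Put $Y=\sum_i\xi_i$ and $Y_i=Y-\xi_i$, so that $\mathbb EY=d(t)\le N-1$. All the $q_i$ are positive and at most $N-1$ of them equal one, so $\Pr(Y=N)>0$.

Divide (A.2) and (A.3) by $\det Z$ and take the coefficients of $z^N$. The first is $\Pr(Y=N)$, so (6) can be normalised. The ratio of the two is
$$\mathbb E\,e(S)^2=\sum_i\gamma_i(1-q_i)\frac{\Pr(Y_i=N)}{\Pr(Y=N)}.$$
Since $\mathbb EY_i\le N-1$, inequality (A.1) gives
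$$\Pr(Y=N)=(1-q_i)\Pr(Y_i=N)+q_i\Pr(Y_i=N-1)\ge\Pr(Y_i=N).$$
Hence $\mathbb E\,e(S)^2\le\sum_i\gamma_i(1-q_i)=F(t)$. ∎

The next lemma bounds the error and the effective dimension together. It is the source of the square root in (3).

**Lemma 2.** *For every $t>0$, we have $F(t)/t^2+d(t)\le h(t)$.*

*Proof.* In this proof, sums run over $\mathcal A_0$, and $\pi_x$ and $u_x$ are evaluated at $t$. We have $K-KZ^{-1}K=\Delta-\Delta Z^{-1}\Delta$, $\Delta a=tu$ and $d(t)=M-\operatorname{tr}(Z^{-1}\Delta)$. Therefore
$$\frac{F(t)}{t^2}+d(t)=\sum_x(\pi_xu_x+1)-\operatorname{tr}\big[Z^{-1}(\Delta+uu^\top)\big].\tag{A.4}$$

Let $W=\operatorname{diag}(\sqrt{\pi_xu_x})$, $s_0=\|Wu\|^2=\sum_x\pi_xu_x^3$ and $\beta=(1+s_0)^{-1/2}$. Choose a unit vector $g$ with $Wu=\sqrt{s_0}\,g$, and define the $M\times(M+1)$ matrices
$$P=\big[\,\Delta^{1/2},\ u\,\big],\qquad Q=\big[\,\mathrm{Id}-(1-\beta)gg^\top,\ \sqrt{1-\beta^2}\,g\,\big].$$
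They satisfy $PP^\top=\Delta+uu^\top$ and $QQ^\top=\mathrm{Id}$. Expanding the squared Frobenius norm of $Z^{-1/2}P-Z^{1/2}WQ$ gives
$$\operatorname{tr}(Z^{-1}PP^\top)\ge2\operatorname{tr}(P^\top WQ)-\operatorname{tr}(ZW^2).$$

The last trace involves only the diagonal of $Z$. Since $Z_{xx}\le1+u_x/\pi_x=1/\pi_x$, it is at most $\sum_xu_x$. Next, $\Delta^{1/2}W=\operatorname{diag}(u_x)$ and $1-\beta^2=\beta^2s_0$, so
$$\operatorname{tr}(P^\top WQ)=\sum_xu_x-(1-\beta)\sum_xu_xg_x^2+\beta s_0\ge\sum_xu_x-1+\sqrt{1+s_0}.$$
Substituting these bounds in (A.4), we obtain
$$\frac{F(t)}{t^2}+d(t)\le\sum_x(1-u_x^2)-2\sqrt{1+s_0}+2.$$
The function $2\sqrt{1+z}$ is $1$-Lipschitz on $[0,\infty)$, and $\pi_xu_x^3\le1-u_x^2$. Extending both sums from $\mathcal A_0$ to $\mathcal A$ therefore cannot decrease the right side, and it turns that side into $h(t)$. ∎

The value of $t$ in (6) depends on the kernel. The last lemma shows that this dependence costs at most one sample.

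**Lemma 3.** *For all $\varepsilon,t>0$, we have $h(t)\le\nu(\varepsilon)+1+\varepsilon^2/t^2$.*

*Proof.* Write $\pi_x,u_x,s$ for the values at the solution $\theta$ of (2), and $\pi_x',u_x',s'$ for the values at $t$. Since $\varepsilon^2=\theta^2\sum_x\pi_xu_x$,
$$h(t)-\nu(\varepsilon)-\frac{\varepsilon^2}{t^2}=2\big(\sqrt{1+s}-\sqrt{1+s'}\big)-\Gamma,\tag{A.5}$$
where $\Gamma=\sum_{x\in\mathcal A}\Gamma_x$ and
$$\Gamma_x=\pi_x+(\theta/t)^2\pi_xu_x-2\pi_x'+\pi_x'^2.$$
We have $\Gamma_x\ge(\pi_x-\pi_x')^2/\pi_x$. This is an equality when $\pi_x=1$. When $\pi_x<1$, it follows by inserting $\theta/t\ge\pi_x'/\pi_x$.

Let $\varphi(z)=\sqrt{z(1-z)^3}$. If $\pi_x'\le\pi_x$, then
$$\varphi(\pi_x)-\varphi(\pi_x')\le\sqrt{\pi_x}-\sqrt{\pi_x'}\le(\pi_x-\pi_x')/\sqrt{\pi_x}.$$
If $\pi_x'>\pi_x$, then
$$\varphi(\pi_x)-\varphi(\pi_x')\le\sqrt{\pi_x}\,\big(u_x^{3/2}-u_x'^{\,3/2}\big)\le\tfrac32\sqrt{\pi_xu_x}\,(\pi_x'-\pi_x)\le\pi_x'-\pi_x.$$
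In both cases $\varphi(\pi_x)\le\varphi(\pi_x')+\sqrt{\Gamma_x}$. Minkowski's inequality gives $\sqrt{1+s}\le\sqrt{1+s'}+\sqrt\Gamma$. Hence (A.5) is at most $2\sqrt\Gamma-\Gamma\le1$. ∎

## B Derivation of Corollary 1

**The expansion.** Write $\theta=cm^{-\alpha}$ with $m$ real and large, so that $\pi_i=\min\{1,(m/i)^\alpha\}$. Comparing monotone sums with integrals gives
$$\sum_i\pi_i^j=\frac{j\alpha}{j\alpha-1}\,m+O(1),\qquad j=1,2,3,4.$$
Put $n=\sum_i\pi_i=\alpha m/(\alpha-1)+O(1)$. Expanding the powers of $u_i=1-\pi_i$, we find
$$\sum_i\pi_iu_i=\frac n{2\alpha-1}+O(1),\qquad s(\theta)=b_\alpha n+O(1),\qquad b_\alpha=\frac{6\alpha^2}{(2\alpha-1)(3\alpha-1)(4\alpha-1)}.$$
Let $A=c\,(2\alpha-1)^{-1/2}(\alpha/(\alpha-1))^\alpha$. Equations (2) and (3) become
$$\varepsilon=A\,n^{1/2-\alpha}\big(1+O(1/n)\big),\qquad \nu=n-2\sqrt{b_\alpha n}+O(1).\tag{B.1}$$
The second relation inverts to $n=\nu+2\sqrt{b_\alpha\nu}+O(1)$, so
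$$\varepsilon=A\,\nu^{1/2-\alpha}\Big[1-(2\alpha-1)\sqrt{b_\alpha/\nu}+O(1/\nu)\Big].$$
For large $N$, continuity gives tolerances $\varepsilon_+$ and $\varepsilon_-$ with $\nu(\varepsilon_+)=N-3$ and $\nu(\varepsilon_-)=N+3$. Theorem 1 implies $\varepsilon_-\le R_N\le\varepsilon_+$, and both ends have the stated expansion.

**A single kernel.** For $j\ge1$, let $\theta_j=cj^{-3\alpha}$ and $\beta_j=\delta/(j(j+1))$. Let $n_j$ and $\varepsilon_j$ be the values of $n$ and $\varepsilon$ that correspond to $\theta_j$. Since $\sum_j\beta_j=\delta$, the kernel
$$k(x,x')=\kappa(x)\kappa(x')\Big[(1-\delta)\mathbf 1\{x=x'\}+\sum_j\beta_ju_x(\theta_j)u_{x'}(\theta_j)\Big]$$
belongs to $\mathcal K$. For each $j$, the bracket dominates $(1-\delta)\big[\mathbf 1\{x=x'\}+\beta_ju_x(\theta_j)u_{x'}(\theta_j)\big]$ in the positive semi-definite order. The argument leading to (9), with $r_x=1$, $v_x=u_x(\theta_j)$ and $\beta=\beta_j$, therefore gives
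$$\frac{\hat\sigma_k(S)^2}{(1-\delta)\theta_j^2}+|S|\ge n_j+\frac{\varepsilon_j^2}{\theta_j^2}-\frac1{\beta_j}.$$

Given $N$, take the smallest $j$ with $n_j\ge N$. Since $n_j\sim\alpha j^3/(\alpha-1)$, we have $n_j\sim N$, and (B.1) gives $\varepsilon_j\sim R_N$. Moreover, $\varepsilon_j^2/\theta_j^2$ is of order $j^3$, while $1/\beta_j=O(j^2)$. Hence $\hat\sigma_k(S)^2\ge(1-\delta-o(1))R_N^2$ uniformly over $|S|\le N$. ∎
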